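# The Benefit of Agnostic Active Learning Does Not Require a Small Error Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke (2025) proved that the query complexity of agnostic active learning has leading term $\frac{\beta^2}{\varepsilon^2}(d+\log\frac1\delta)$, where $\beta$ is the best-in-class error rate. We improve this leading term. We replace $\beta$ by the largest mass on which a classifier competitive with the class can differ from the Bayes classifier. This mass is at most $2\beta+\varepsilon$, and it can be arbitrarily small even when $\beta$ is near $1/2$. A single algorithm achieves the bound for every distribution, without knowing the noise or the approximation error of the class. We give lower bounds that match up to logarithms for every noise profile and every approximation error. We also determine the coefficient of $1/\varepsilon^2$ up to universal constants for *every* VC class.

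## 1 Introduction

An active learner sees unlabeled examples and chooses which labels to request. The theory of the subject asks how many labels this choice saves. In the agnostic setting, initiated by Balcan, Beygelzimer, and Langford (2006), the learner must compete with the best concept in a class under an arbitrary distribution. Hanneke (2025) showed that every class admits a saving in this setting, by a factor equal to the best-in-class error rate.

That error rate is a sum of two parts: the Bayes risk, which measures label noise, and the approximation error, which measures misspecification. If a third of the labels are flipped at random, the sum is constant and the theorem promises no saving. Yet when the approximation error is *exactly zero*, large savings are known at such noise levels (Hanneke and Yang, 2015). This leaves a basic question:

> *How many labels are needed when the labels are noisy and the class is only approximately correct?*

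We answer it with one bound that contains both theories as special cases. The algorithm sorts the instance space into tiers of decreasing margin, and spends its leading-order budget only on the last tier.

## 2 Background and Summary of the Main Result

Let $\mathbb C$ be a class of functions $\mathcal X\to\{0,1\}$ with $|\mathbb C|\ge3$ and VC dimension $d<\infty$. Its *star number* $\mathfrak s\ge d$ is the supremum of those $n$ for which there are $x_1,\dots,x_n$ and $h_0,\dots,h_n\in\mathbb C$ with $h_i(x_j)\ne h_0(x_j)\Leftrightarrow i=j$.

For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $\mathrm{er}(h)=P(h(X)\neq Y)$ and $\beta=\inf_{h\in\mathbb C}\mathrm{er}(h)$. The learner receives a sufficiently large i.i.d. pool with hidden labels, and queries labels sequentially. With probability $1-\delta$, it must respect its query bound and return a classifier $\hat h$, not necessarily in $\mathbb C$, with $\mathrm{er}(\hat h)\le\beta+\varepsilon$. The main theorem of Hanneke (2025) bounds the number of queries by

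$$O\Big(\frac{\beta^2}{\varepsilon^2}\big(d+\log\tfrac1\delta\big)\Big)+\tilde O\Big(\big(\mathfrak s\wedge\tfrac1\varepsilon\big)d\Big).\tag{1}$$

To separate the two parts of $\beta$, let $\psi(x)=|2P(Y=1\mid x)-1|$ be the *margin*, $h_B$ the Bayes classifier, and $\alpha=\beta-\mathrm{er}(h_B)$ the *approximation error*. Define the *noise profile*

$$b(v)=\sup\big\{\mathbb E\varphi(X)\;:\;0\le\varphi\le1,\ \mathbb E[\varphi(X)\psi(X)]\le v\big\}.$$

This is the largest distance from $h_B$ of a randomized classifier whose error exceeds the Bayes risk by at most $v$. Since $\mathbb E[1-\psi]=2\,\mathrm{er}(h_B)$, we always have

$$b(v)\le 2\,\mathrm{er}(h_B)+v,\qquad\text{and so}\qquad b(\alpha+\varepsilon)\le2\beta+\varepsilon.\tag{2}$$

**Contributions of this Work:** We prove that $\beta$ in the leading term of (1) can be replaced by $b(\alpha+\varepsilon)$, and we identify the accompanying lower-order term.

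For example, suppose each label is flipped with probability $(1-\gamma)/2$, where $\gamma\le1/2$, and let $\varepsilon\to0$ with $\delta$ and $0<\alpha\le\gamma$ fixed. Then (1) is of order $d/\varepsilon^2$, and passive learning can require $d\alpha/(\gamma\varepsilon^2)$ labels. Our bound is $O(d\alpha^2/(\gamma^2\varepsilon^2))$, which is optimal.

## 3 Main Results

Write $\kappa(v)=b(v)/v$ and

$$\Lambda(u)=\sup_{v\ge u}\ \kappa(v)^2\Big(\mathfrak s\wedge\frac{dv}{\varepsilon}\Big).$$

Throughout, $O,\Omega,\Theta$ hide universal constants, and $\tilde O$ also hides a fixed power of $\log\frac d{\varepsilon\delta}$.

**Theorem 1.** *For every $\mathbb C$ and $\varepsilon,\delta\in(0,1/8)$ there is an active learner, using $\tilde O(d/\varepsilon^3)$ unlabeled examples, with the following guarantee for every $P$. With probability at least $1-\delta$, it returns $\hat h$ with $\mathrm{er}(\hat h)\le\beta+\varepsilon$, and for every $u\in[\alpha+\varepsilon,2]$ its number of queries is*

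$$O\Big(\frac{b(u)^2}{\varepsilon^2}\big(d+\log\tfrac1\delta\big)\Big)+\tilde O\big(\Lambda(u)\big).$$

The learner knows nothing about $P$, and it attains the best $u$ automatically. The table gives three consequences. The first row takes $u=\beta+\varepsilon$, so that $\kappa(v)\le3$ for $v\ge u$ by (2). The others take $u=\alpha+\varepsilon$. All three use $b\le1$.

| Condition on the noise | Factor multiplying $d+\log\frac1\delta$ | Second term, up to logarithms |
|---|---|---|
| none | $(\beta+\varepsilon)^2/\varepsilon^2$ | $\mathfrak s\wedge\frac d\varepsilon$ |
| Massart: $\psi\ge\gamma$ | $(\alpha+\varepsilon)^2/(\gamma\varepsilon)^2$ | $\frac{\mathfrak s}{\gamma^2}\wedge\frac d{\gamma\varepsilon}$ |
| Tsybakov: $b(v)\le av^p$, $0<p\le1$ | $a^2(\alpha+\varepsilon)^{2p}/\varepsilon^2$ | $a^2d\,\varepsilon^{2p-2}\big(\frac{\mathfrak s}d\wedge\frac1\varepsilon\big)^{(2p-1)\vee0}$ |

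The first row implies (1), with the lower-order term conjectured by Hanneke (2025). At $\alpha=0$, the other rows recover the rates of Hanneke and Yang (2015). Here they hold for every $\alpha$.

### 3.1 Optimality, and a Refinement for Some Classes

Call $b:[0,\infty)\to[0,1]$ *admissible* if it is continuous, concave, and satisfies

$$b(v+w)\ge\min\{1,\,b(v)+w\}\qquad\text{for all }v,w\ge0.\tag{3}$$

Every noise profile is admissible. For admissible $b$ and $\alpha\in[0,1]$, let $\mathrm{QC}=\mathrm{QC}(\varepsilon,\delta;\alpha,b,\mathbb C)$ be the optimal query complexity over distributions with approximation error at most $\alpha$ and profile at most $b$.

Some classes cannot suffer from misspecification, such as the class of all functions on a finite set. The following dimension accounts for this.

**Definition 2.** *Disjoint sets $B_1,\dots,B_k$ are* block-shattered *if $\mathbb C$ realizes all $2^k$ labelings that are constant on each $B_i$. The* block dimension *$d_\infty$ is the largest $k\ge0$ such that, for every $N$, some $k$ sets of size $N$ are block-shattered.*

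Clearly $d_\infty\le d$. Equality holds whenever small neighborhoods of $d$ points in Euclidean space are block-shattered, as for halfspaces, rectangles, and unions of intervals.

**Theorem 3.** *Let $\varepsilon\le1/32$ and $\delta\le1/8$.*

1. *If $b(\varepsilon)\ge64\varepsilon$, every class has $\mathrm{QC}=\Omega\big(\frac{b(\varepsilon)^2}{\varepsilon^2}(d+\log\frac1\delta)\big)$.*
2. *If $\alpha\ge64\varepsilon$, every class with $d_\infty\ge1$ has $\mathrm{QC}=\Omega\big(\frac{b(\alpha)^2}{\varepsilon^2}(d_\infty+\log\frac1\delta)\big)$.*
3. *For all $d\ge1$ and $\mathfrak s\ge d\vee2$, some class with $d_\infty=\mathrm{VC}(\mathbb C)=d$ and star number at most $\mathfrak s$ has $\mathrm{QC}=\Omega(\Lambda(\varepsilon))$.*

*For passive learning, parts 1 and 2 hold with the first power of $b$ in place of its square.*

Thus Theorem 1, with $u=\alpha+\varepsilon$, is optimal up to logarithms for every $d,\mathfrak s,\alpha,b$. (If neither part 1 nor part 2 applies, its first term is $O(d+\log\frac1\delta)=\tilde O(\Lambda(\varepsilon))$.) As $\varepsilon\to0$, we obtain matching constant-factor bounds for each individual class.

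**Theorem 4.** *Fix $\mathbb C$, $\alpha$, an admissible $b$, and $\delta<1/8$. As $\varepsilon\to0$, the lower and upper limits of $\varepsilon^2\,\mathrm{QC}$ are both*

$$\Theta\Big(b(0)^2\big(d+\log\tfrac1\delta\big)+\mathbb 1[d_\infty\ge1]\;b(\alpha)^2\big(d_\infty+\log\tfrac1\delta\big)\Big).$$

The first term is the cost of labels that are fair coins. The second is the cost of misspecification.

## 4 Algorithm and Outline of the Analysis

**Pool quantities:** Fix a pool of $m$ examples. Let $\mu(A)$ be the fraction of the pool lying in $A$, and let $\widehat{\mathrm{er}}$ be the error rate on the whole pool. The learner knows $\mu$, but not $\widehat{\mathrm{er}}$.

**Flips:** Given a reference classifier $f$, let $f\oplus A$ be $f$ with its predictions reversed on $A$. Define

$$A_h=\{x:h(x)\ne f(x)\},\qquad M(A)=\widehat{\mathrm{er}}(f\oplus A)-\widehat{\mathrm{er}}(f).$$

The function $M$ is additive, $|M(A)|\le\mu(A)$, and $M(A_h)=\widehat{\mathrm{er}}(h)-\widehat{\mathrm{er}}(f)$.

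### 4.1 The Tiered Isolation Algorithm

The subroutine $\mathrm{Demote}(f,R,\gamma,\xi)$, constructed in Lemma 7, returns a subset of $R$ on which the average margin of $f$ is at most $16\gamma$. Set

$$J=\lceil\log_2\tfrac2\varepsilon\rceil,\qquad \bar I=\lceil\log_2\tfrac{44}\varepsilon\rceil,\qquad\gamma_i=2^{-i},\qquad\delta_j=2^{j-J}\delta/8.$$

> **Isolate$(f,\theta,I)$**
>
> 0. Set $\xi=\theta/(34\bar I)$, $T=2\lceil\log_2(1/\xi)\rceil$, $R_1=\mathcal X$, and $R_2=\dots=R_{I+1}=\emptyset$.
> 1. For each *sweep* $l=1,\dots,T$:
>    - For $i=1,\dots,I$, move the set $\mathrm{Demote}(f,R_i,\gamma_i,\xi)$ from $R_i$ to $R_{i+1}$.
>    - Set $\Delta_l=R_{I+1}$.
> 2. Return $\Delta_1\subseteq\dots\subseteq\Delta_T$.

> **Main algorithm**
>
> Choose any $f_0\in\mathbb C$. For each *stage* $j=1,\dots,J$, with $\theta=2^{-j}$ and $f=f_{j-1}$:
>
> 1. Run Isolate$(f,\theta,I)$ for $I=1,\dots,\bar I$, letting the runs take turns making one query each. Give each finished run the *price* $\lceil c\,\mu(\Delta_T)^2(d+\log\frac1{\delta_j})/\theta^2\rceil$, for a large universal constant $c$.
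> 2. Stop when all runs have finished, or when the number of queries in this stage is at least the price of a finished run. Keep the finished run of lowest price $n$.
> 3. Draw $\lceil\log_2(1/\delta_j)\rceil$ indices $l$ independently and uniformly from $\{1,\dots,T\}$.
> 4. Query $n$ pool examples drawn independently and uniformly from $\Delta_T$. Let $f_j$ make the fewest mistakes on them among the classifiers $f\oplus(A_h\cap\Delta_l)$, for $h\in\mathbb C$ and $l$ a drawn index.
>
> Return $f_J$.

### 4.2 Principles and Outline of the Proof

**Isolating by margin:** The AVID algorithm of Hanneke (2025) sets aside one region of mass $O(\beta)$ and samples it heavily. We keep that plan, but a point reaches the final region only by passing through every tier. Tier $i$ estimates average margins to precision $\gamma_i$. Later tiers need more precision, but the noise profile limits how much mass can reach them.

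**Reusing one sample:** Demote removes many sets in succession, and each removal changes what must be estimated. Starting afresh after each removal would be too expensive. Instead, we subtract from a first estimate a correction computed from a second sample. The second sample is inspected only inside sets already removed, so its errors form a martingale.

**A weighted distance:** Give a point in tier $i$ the weight $\gamma_i$. A sweep either halves the weighted distance between $f$ and the best concept, or leaves $f$ nearly as good as that concept outside $\Delta_l$. Halving can happen only logarithmically often. Hence at least half the sweeps produce a useful region.

**Keeping the leading term free of logarithms:** Isolate contributes only to the second term of Theorem 1. The first term comes from Step 4, whose costs form a geometric series.

## 5 Conclusions and Summary of the Appendices

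The saving from agnostic active learning is governed by $b(\alpha+\varepsilon)$, which can be far smaller than the best-in-class error rate. Appendix A discusses related work, and Appendix B collects standard facts. Appendix C proves Theorem 1. Appendices D and E prove Theorems 3 and 4. Appendix F lists limitations and open questions.

## A Related Work

**Agnostic active learning:** Disagreement-based methods adapt to favorable noise (Hanneke, 2011; Koltchinskii, 2010). Their bounds contain the disagreement coefficient, which can cancel the entire saving. Hanneke (2025) removed that factor, and his paper is the closest to ours. We take from it the idea of isolating a union of disagreement regions and fitting a separate concept there.

Two further points are due to that paper. Its Appendix G suggests using several regions to handle Tsybakov noise. Also, its Lemma 20 already implies that the isolated region has mass $O(\alpha)$ if the noise rate is everywhere below a constant smaller than $1/5$. Our contribution is the sharp bound for arbitrary profiles, including margins tending to zero.

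**Well-specified noise models:** Hanneke and Yang (2015) obtained near-minimax rates under the conditions of Massart and Nédélec (2006) and Tsybakov (2004), assuming $h_B\in\mathbb C$. They also allocate queries in tiers, using repeated queries within cells of a partition.

**Abstention and misspecification:** A call to Demote resembles learning with an abstention cost slightly below $1/2$ (Bousquet and Zhivotovskiy, 2021; Puchkin and Zhivotovskiy, 2022). The latter paper treats misspecification under Massart noise when the star number and combinatorial diameter are finite. Finite diameter is the case $d_\infty=0$; see also Ben-David and Urner (2014). Shattering of large sets appears in Pestov (2013).

**Sparsification:** Lemma 5 is a variant of the decomposition theorem of Brakensiek and Guruswami (2025), whose sparsification bounds were sharpened by Lovett, Meka, and Wang (2026). The idea of comparing random unions with the VC dimension of the union closure comes from the former paper. We prove the form we need.

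**Lower bounds:** Appendix D adapts constructions of Kääriäinen (2006), Beygelzimer, Dasgupta, and Langford (2009), Raginsky and Rakhlin (2011), and Hanneke and Yang (2015). Imitating noise by randomly chosen Bayes labels is Kääriäinen's idea.

## B Additional Notation and Concentration Inequalities

We assume the usual measurability conditions of empirical process theory, and that singletons are measurable.

A noise profile is concave because its definition is a linear program in $\varphi$. It satisfies (3) because raising $\mathbb E\varphi$ by $w$ costs at most $w$. It is continuous at zero because $b(v)\le P(\psi\le t)+v/t$ for all $t>0$. For admissible $b$, we have $b(v)\ge v\wedge1$, the function $\kappa$ is nonincreasing, and $b(cv)\le c\,b(v)$ for $c\ge1$.

Besides Sauer's lemma and standard tail inequalities, we use three published facts. Consider a class of events of VC dimension at most $D$, and $n$ independent samples. Let $E_n$ be the largest difference between an event's empirical and true probabilities.

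- **(F1)** (Talagrand, 1994.) With probability $1-\delta$, $E_n=O\big(\sqrt{(D+\log(1/\delta))/n}\big)$.
- **(F2)** (Giné and Koltchinskii, 2006.) If every event has probability at most $r\le1/2$, then $\mathbb E E_n=O\big(\sqrt{rD\log(1/r)/n}+D\log(1/r)/n\big)$.
- **(F3)** (Haussler, 1995.) Under any probability measure, the class contains an $r$-net in $L_1$ of size at most $(c/r)^D$, for a universal $c$.

## C Proof of Theorem 1

### C.1 Layers of small VC dimension

A family $\mathcal A$ *isolates* a set $F$ if for each $x\in F$ some $A\in\mathcal A$ has $A\cap F=\{x\}$. Any set shattered by the unions of members of $\mathcal A$ is isolated by $\mathcal A$.

**Lemma 5.** *Let $\mathcal A$ be a family of subsets of a finite set. Suppose each member has at most $w$ elements, and no set of more than $\iota$ elements is isolated. For each integer $k\ge1$, some set of at most $840w\iota/k$ elements meets every shattered set of size $k$.*

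**Proof.** Take a maximal collection of disjoint shattered $k$-sets, called *blocks*, and let $N$ be their number. Their union meets every shattered $k$-set. Suppose for contradiction that $Nk>840w\iota/k$.

Then $N\ge1$, so $k\le w$ and $k\le\iota$. Put $r=\lceil20\iota/k\rceil\le21\iota/k$. We have $Nk>40rw$, and hence $N>r$.

Choose $r$ distinct blocks uniformly at random. Their union $F$ has size $n=rk\ge20\iota$. Choose a uniformly random $E\subseteq F$. For each chosen block $B$, take a member of $\mathcal A$ with trace $E\cap B$ on $B$, by a rule depending only on $B$ and $E\cap B$. Let $U\supseteq E$ be the trace on $F$ of the union of these $r$ members.

Given one chosen block and its subset, any other block is chosen with probability at most $r/N$. Therefore

$$\mathbb E|U\setminus E|\le r^2w/N<n/40.$$

Fix blocks for which the conditional expectation is at most $n/40$. By Markov's inequality, at least $2^{n-1}$ sets $E$ have $|U\setminus E|\le n/20$.

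Let $D=\sum_{i\le n/20}\binom ni\le2^{0.29n}$. Unions of members of $\mathcal A$ have VC dimension at most $\iota\le n/20$, so there are at most $D$ possible sets $U$. Each accounts for at most $D$ of these sets $E$. Thus $2^{n-1}\le2^{0.58n}$, which is false for $n\ge20$. ∎

**Corollary 6.** *Suppose also that $\mathrm{VC}(\mathcal A)\le d$. Then $\bigcup\mathcal A$ can be partitioned into layers $L_k$, indexed by the powers of two $k\le d$, such that $|L_k|\le840w\iota/k$ and $\mathcal A$ has VC dimension less than $2k$ on $L_k$.*

**Proof.** Let $I_1=\bigcup\mathcal A$. In a minimal subfamily with this union, each member has a private point. These points form an isolated set, so $|I_1|\le w\iota$. For $k\ge2$, let $I_k\subseteq I_1$ be given by Lemma 5. Set $L_k=I_k\setminus\bigcup_{k'>k}I_{k'}$. Either $2k>d$, or $L_k$ is disjoint from $I_{2k}$. ∎

For any classifier $f$ and region $R$, the family $\{A_h\cap R:h\in\mathbb C\}$ has VC dimension at most $d$. It isolates at most $\mathfrak s+1$ points: delete one point from an isolated set, and use its witness as the center $h_0$ of a star. Both statements also hold for the traces on pool indices.

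### C.2 One tier

Here the labeled pool is fixed, and probabilities refer to the learner's randomness. We identify a region with the set of pool indices in it.

**Lemma 7.** *Let $\gamma\in(0,\frac12]$ and $\xi,\delta'\in(0,1)$. There is a procedure $\mathrm{Demote}(f,R,\gamma,\xi)$ that returns a union $S$ of at most $1/\xi$ sets $A_h\cap R$, such that with probability at least $1-\delta'$:*

*(a) $M(S)\le16\gamma\mu(S)$.*

*(b) For every $h\in\mathbb C$, with $A=A_h\cap R$,*
$$M(A\setminus S)\ge16\gamma\mu(A\setminus S)-4\gamma\mu(A)-9\xi.$$

*(c) The number of queries is at most*
$$\Big(1+\frac{\mathfrak s}{\gamma^2}\wedge\frac{d\,\mu(R)}{\gamma\xi}\Big)\,\mathrm{polylog}\frac{md}{\xi\delta'}.$$

**Proof.** *Sampling.* For $A=A_h\cap R$, let $t(A)$ be the least number of the form $2^j\xi/\gamma$, with $j\ge0$ an integer, that is at least $\mu(A)$. Then

$$\gamma t(A)\le\xi+2\gamma\mu(A).\tag{4}$$

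For each scale $t$, apply Corollary 6 to the sets with $t(A)=t$. This gives $q=1+\lfloor\log_2d\rfloor$ layers $L_{t,k}$, with

$$\mu(L_{t,k})\le\mu(R)\wedge\frac{840\,t(\mathfrak s+1)}k.\tag{5}$$

By Sauer's lemma, these sets have at most $(m+1)^{2k}$ traces on $L_{t,k}$. Let $n_0$ be the number of pairs $(t,k)$. For each pair, put

$$e=\frac{\gamma t}{2q},\qquad\lambda=\frac{4t}{e^2}\ln\frac{8n_0(m+1)^{2k}}{\delta'},\qquad\pi=1\wedge\frac\lambda m.$$

Draw two subsets of $L_{t,k}$, including each index with probability $\pi$, and query both. All these choices are independent.

Let $\zeta_i=1$ if $Y_i=f(X_i)$, and $\zeta_i=-1$ otherwise. For $i\in L_{t,k}$, let $Z_{t,i}=\zeta_i/(m\pi)$ if $i$ is in the first subset, and $Z_{t,i}=0$ otherwise. Define $Z'_{t,i}$ in the same way from the second subset. Both have mean $M(\{i\})=\zeta_i/m$.

*The procedure.* For $t=t(A)$, define

$$\hat M(A,S)=\sum_{i\in A}Z_{t,i}-\sum_{i\in A\cap S}Z'_{t,i}.$$

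Start with $S=\emptyset$. While some $A$ satisfies

$$\mu(A\setminus S)\ge\xi\qquad\text{and}\qquad\hat M(A,S)+\gamma t(A)\le16\gamma\mu(A\setminus S),\tag{6}$$

choose one by a fixed rule and replace $S$ by $S\cup A$. There are at most $1/\xi$ steps.

*Accuracy.* We claim that, with probability $1-\delta'/2$, every $A$ and every set $S$ reached by the procedure satisfy

$$|\hat M(A,S)-M(A\setminus S)|\le\gamma t(A).\tag{7}$$

Fix $(t,k)$ and a trace $B$ on $L_{t,k}$, so that $|B|\le tm$. If $\pi=1$, this layer contributes no error. Otherwise $|Z'_{t,i}|\le1/\lambda$ and $\mathbb E(Z'_{t,i})^2=1/(m\lambda)$. Hence, for $|z|\le\lambda$,

$$\mathbb E\exp\big(z(Z'_{t,i}-\zeta_i/m)\big)\le\exp\big(z^2/(m\lambda)\big).$$

The next step of the procedure depends only on the variables $Z$ and on the variables $Z'$ at indices already in $S$. Given these, the variables $Z'$ outside $S$ retain their original joint law. Therefore

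$$\exp\Big(z\sum_{i\in B\cap S}(Z'_{t,i}-\zeta_i/m)-\frac{z^2|B\cap S|}{m\lambda}\Big)$$

is a nonnegative supermartingale along the steps. Apply Ville's maximal inequality with $z=\pm\lambda e/(2t)$. The probability that the centered sum ever exceeds $e$ in absolute value is at most $2\exp(-\lambda e^2/(4t))$. The same bound holds for $\sum_{i\in B}(Z_{t,i}-\zeta_i/m)$.

A union bound over pairs and traces gives total failure probability at most $\delta'/2$. Outside that event, each of the $q$ layers contributes error at most $2e$, which proves (7).

*Conclusions.* By (6) and (7), each added piece $A\setminus S$ satisfies $M(A\setminus S)\le16\gamma\mu(A\setminus S)$. The pieces are disjoint, so (a) follows.

At termination, every $A$ violates (6). If $\mu(A\setminus S)<\xi$, the left side of (b) is at least $-\xi$ and the right side is at most $-\xi$. Otherwise (7) gives $M(A\setminus S)\ge16\gamma\mu(A\setminus S)-2\gamma t(A)$, and (4) gives (b).

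The expected number of queries for a pair $(t,k)$ is at most $2\lambda\mu(L_{t,k})$, and $\lambda$ is $k/(\gamma^2t)$ times logarithmic factors. Part (c) follows from (5), the bounds $k\le d$ and $t\ge\xi/\gamma$, and a Chernoff bound with failure probability $\delta'/2$. ∎

### C.3 Sweeps and stages

Choose $\delta'$ to be $\delta/4$ divided by the maximum total number of calls to Demote. Then, with probability $1-\delta/4$, Lemma 7 holds for every call. For the analysis we imagine interrupted runs continued to completion, and include their calls. Let $h^\star$ minimize $\widehat{\mathrm{er}}$ over $\mathbb C$.

**Lemma 8.** *On this event, in every run of Isolate, at least half the sweeps $l$ satisfy*

$$\widehat{\mathrm{er}}\big(f\oplus(A_{h^\star}\cap\Delta_l)\big)\le\widehat{\mathrm{er}}(h^\star)+\theta/2.\tag{8}$$

**Proof.** Let $A=A_{h^\star}$, and let $W_l=\sum_{i\le I}\gamma_i\mu(A\cap R_i)$, evaluated after sweep $l$. Then $W_0\le1/2$, and $W_l$ is nonincreasing.

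A point that starts a sweep in tier $i$ takes part in calls of total weight at most $\gamma_i+\gamma_{i+1}+\dots\le2\gamma_i$. Also, what remains in $R_i$ after its call is unchanged for the rest of that sweep. Summing Lemma 7(b) over the calls of sweep $l$ therefore gives

$$M(A\setminus\Delta_l)\ge16W_l-8W_{l-1}-9I\xi.$$

If $W_l\ge W_{l-1}/2$ or $W_{l-1}\le\xi$, the right side is at least $-17\bar I\xi=-\theta/2$. This is equivalent to (8). Every other sweep halves a value of $W$ exceeding $\xi$. There are at most $\log_2(1/\xi)\le T/2$ such sweeps. ∎

**Lemma 9.** *For every pool, with probability at least $1-3\delta/4$, the preceding event holds and $\widehat{\mathrm{er}}(f_j)\le\widehat{\mathrm{er}}(h^\star)+2^{-j}$ for all $j\le J$.*

**Proof.** The case $j=0$ is trivial. In stage $j\ge1$, Step 3 draws an index satisfying (8) with probability at least $1-\delta_j$.

All candidates in Step 4 agree outside $\Delta_T$. If $\mu(\Delta_T)=0$, they all have the same pool error and we are done. Otherwise, for each drawn $l$ they form a class of VC dimension at most $d$. Apply (F1) and a union bound over the drawn indices. With probability $1-\delta_j$, all conditional error rates on $\Delta_T$ are estimated within $\theta/(4\mu(\Delta_T))$. Then $f_j$ is within $\theta/2$ of the best candidate. Finally, $2\sum_j\delta_j\le\delta/2$. ∎

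### C.4 From the pool to the distribution

Each step of Demote introduces one concept and a bounded number of Boolean operations. So every $f_j$, every union $S$ of tiers, and every $f_j\oplus S$ is computed by a Boolean circuit with at most $G=\tilde O(1/\varepsilon)$ binary gates and inputs from $\mathbb C$. This bound holds in every execution and does not depend on $m$. The layers are used only for sampling, and do not enter the circuits.

The class $\mathcal G\supseteq\mathbb C$ of such circuits has at most $2^{O(G\log G)}(n+1)^{O(dG)}$ traces on $n$ points. Its VC dimension is thus $\tilde O(d/\varepsilon)$. By (F1), a pool of size $m=\tilde O(d/\varepsilon^3)$ ensures, with probability $1-\delta/4$, that

$$|\widehat{\mathrm{er}}(g)-\mathrm{er}(g)|\le\frac\varepsilon8\quad\text{and}\quad|\mu(g=1)-P_X(g=1)|\le\frac\varepsilon8\qquad\text{for all }g\in\mathcal G.\tag{9}$$

From now on assume (9) and the event of Lemma 9, which together have probability at least $1-\delta$. Then $\mathrm{er}(f_J)\le\beta+\varepsilon/2+\varepsilon/4$, as required. It remains to count queries.

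Fix $u\in[\alpha+\varepsilon,2]$ and a stage with parameters $f,\theta$. Put $w=u\vee\theta$.

**Lemma 10.** *Every union $S$ of tiers in this stage satisfies $\mu(S)\le b(M(S)+6w)$.*

**Proof.** Lemma 9 and (9) give $\mathrm{er}(f)-\mathrm{er}(h_B)\le\alpha+2\theta+\varepsilon/4$. Flipping $f$ at $x$ changes its conditional error by $\psi(x)$ if $f(x)=h_B(x)$, and by $-\psi(x)$ otherwise. Hence

$$\int_S\psi\,dP_X\le\mathrm{er}(f\oplus S)-\mathrm{er}(f)+2\big(\mathrm{er}(f)-\mathrm{er}(h_B)\big)\le M(S)+2\alpha+4\theta+\tfrac34\varepsilon.$$

By definition, $P_X(S)\le b(\int_S\psi\,dP_X)$. By (9) and (3), $\mu(S)\le b(\int_S\psi\,dP_X+\varepsilon/8)$. Finally, $2\alpha+4\theta+\frac78\varepsilon\le6w$. ∎

**Proof of Theorem 1.** Let $I$ be the least integer with $2^I>22\kappa(w)$. Since $1/2\le\kappa(w)\le1/\varepsilon$, we have $1\le I\le\bar I$ and $2^I\le44\kappa(w)$. Consider the run with this $I$.

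At any time between calls, let $U_i=R_{i+1}\cup\dots\cup R_{I+1}$ and $z_i=\gamma_i\mu(U_i)$. For $i\ge1$, the set $U_i$ is the disjoint union of all sets demoted from tier $i$ so far. Lemmas 7(a) and 10 give $\mu(U_i)\le b(16z_i+6w)$. Consequently,

$$z_i>w\quad\Longrightarrow\quad\frac1{\gamma_i}=\frac{\mu(U_i)}{z_i}\le22\kappa(z_i).\tag{10}$$

This also holds for $i=0$, where $U_0=\mathcal X$ and $z_0=\gamma_0=\kappa(1)=1$.

*The final region.* Since $\kappa$ is nonincreasing and $1/\gamma_I>22\kappa(w)$, (10) forces $z_I\le w$. Thus $\mu(\Delta_T)\le22\,b(w)$. The price of this run is

$$n^\star=O\Big(1+\frac{b(w)^2}{\theta^2}\big(d+\log\tfrac1{\delta_j}\big)\Big).$$

*The cost of isolation.* A call in tier $i+1\le I$ has $R\subseteq U_i$. Since $\theta\ge\varepsilon/4$, Lemma 7(c) bounds its cost by

$$\tilde O\Big(1+\gamma_i^{-2}\Big(\mathfrak s\wedge\frac{dz_i}\varepsilon\Big)\Big).$$

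If $z_i\le w$, use $1/\gamma_i\le44\kappa(w)$ and take $v=w$ in the definition of $\Lambda(u)$. If $z_i>w$, use (10) and take $v=z_i$. Since also $\Lambda(u)\ge d/4$, the cost is $\tilde O(\Lambda(u))$ in both cases. There are $IT$ calls, so the run makes $q^\star=\tilde O(\Lambda(u))$ queries.

*The cost of a stage.* Step 2 stops after at most $\max\{\bar I(q^\star+1),n^\star\}$ queries. By the stopping rule, the price it selects is at most the same number. The stage therefore costs $O(n^\star)+\tilde O(\Lambda(u))$.

*Summing the stages.* If $\theta>u$, then $n^\star=\tilde O(\kappa(\theta)^2d)=\tilde O(\Lambda(u))$, because $\mathfrak s\wedge(d\theta/\varepsilon)\ge d$. The remaining stages have $w=u$, and

$$\sum_{j\le J}4^j\,b(u)^2\Big(d+\log\frac{8\cdot2^{J-j}}\delta\Big)=O\Big(\frac{b(u)^2}{\varepsilon^2}\big(d+\log\tfrac1\delta\big)\Big).$$

The events used do not depend on $u$, so the bound holds for all $u$ at once. ∎

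## D Proof of Theorem 3

In each construction the marginal is fixed, so the unlabeled pool reveals nothing. We may allow the learner to choose any point and receive a fresh label there. We truncate it at its query bound $Q$, which keeps its failure probability at most $\delta$.

For $v\in(0,1]$, we use distributions with margin $\gamma=1/\kappa(v)$ on a set of mass $w\le b(v)$, and margin $1$ elsewhere. Their profile is at most $b$. Indeed, for $z\le\gamma w\le v$ the profile equals $z\kappa(v)\le b(z)$. Beyond $\gamma w$ it grows with slope one until it reaches $1$, so (3) applies.

**Blocks for parts 1 and 2:** We need $k$ disjoint blocks of size $N$, block-shattered by concepts that agree at a further point $x_0$. In part 1, take $N=1$ and $k=(d-1)\vee1$. In part 2, take $N$ arbitrarily large and $k=(d_\infty-1)\vee1$.

When the relevant dimension is at least two, take $x_0$ from the unused point or block. When it is one, choose two concepts that differ on at least one point (part 1) or $4N$ points (part 2). If they are complementary, replace one by a third concept, in the way that retains at least half of these disagreements. The resulting pair agrees somewhere, and $N$ of its disagreements have the same label pattern.

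**Distributions:** In part 1, set $v=32\varepsilon$ and $\tau=1$; then $\gamma\le1/2$. In part 2, set $v=\alpha$ and $\tau=32\varepsilon/\alpha\le1/2$.

Spread mass $w=b(v)$ uniformly over the blocks. Put the rest at $x_0$, with the common label of the concepts. Write labels as $\pm1$. For $\sigma\in\{\pm1\}^k$, give each point $x$ of block $j$ an independent Bayes label $\chi_x$ with mean $\sigma_j\tau$, and set $\mathbb E[Y\mid x]=\gamma\chi_x$. The approximation error is zero in part 1, and at most $\gamma w=\alpha$ in part 2. In both cases $\gamma\tau w=32\varepsilon$.

**A successful learner estimates $\sigma$:** Let $e_j$ be the fraction of block $j$ on which $\hat h\ne\sigma_j$, and let $\hat\sigma_j$ be the majority value of $\hat h$ there. In part 1, the excess error is at least $\frac{32\varepsilon}k\sum_je_j$.

In part 2, condition on $\sigma$ and on everything the learner has seen. The Bayes labels at unqueried points remain independent with means $\sigma_j\tau$. The queried points have total mass at most $Q/N$. So by Chebyshev's inequality, for large $N$ and with probability $1-\delta$, the error of $\hat h$ exceeds that of the concept with pattern $\sigma$ by at least $\frac{32\varepsilon}k\sum_je_j-\varepsilon$.

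In both parts, with probability at least $1-2\delta$, the estimate $\hat\sigma$ is therefore wrong in at most $k/8$ coordinates.

**Information per query:** Reversing $\sigma_j$ contributes conditional KL divergence at most $22\gamma^2\tau^2$ for each query in block $j$, and nothing for other queries. In part 1, this is the usual bound for two coins. Part 2 has two cases.

- If $\gamma\le1/2$, the posterior mean of $\chi_x$ is $\tanh(\operatorname{artanh}(\sigma_j\tau)+L)$, where $L$ depends only on earlier labels at $x$. Reversing $\sigma_j$ changes it by at most $3\tau$. The two means of the next label lie in $[-\frac12,\frac12]$ and differ by at most $3\gamma\tau$. The divergence is at most $12\gamma^2\tau^2$.
- If $\gamma>1/2$, reveal $\chi_x$ along with the first label at $x$. This contributes at most $16\tau^2/3\le22\gamma^2\tau^2$. Later queries at $x$ contribute nothing.

**Conclusion of parts 1 and 2:** For uniform $\sigma$, the expected fraction of wrong coordinates is at most $3/8$. So the average total variation distance between the transcript laws of neighboring sign vectors is at least $1/4$. Pinsker's and Jensen's inequalities give $1/4\le\sqrt{11\gamma^2\tau^2Q/k}$.

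The learner also distinguishes $\sigma=(1,\dots,1)$ from its negative with error at most $2\delta$. Hence $22\gamma^2\tau^2Q=\Omega(\log\frac1\delta)$. Since $\gamma\tau=32\varepsilon/w$, the two bounds give

$$Q=\Omega\Big(\frac{w^2}{\varepsilon^2}\big(k+\log\tfrac1\delta\big)\Big).$$

A passive learner with $n$ examples receives $wn$ labels from the blocks in expectation. The same argument applies with $wn$ in place of $Q$ in the divergence bounds.

**Part 3:** Take $d$ groups, each consisting of $\lfloor\mathfrak s/d\rfloor$ infinite blocks, and one further point $x_0$. A concept labels at most one block in each group by $1$, and everything else by $0$. This class has $d_\infty=\mathrm{VC}=d$ and star number at most $\mathfrak s$.

The expression defining $\Lambda$ is nonincreasing for $v\ge1$, so fix $v_0\in[\varepsilon,1]$. Put

$$v=32v_0\wedge1,\qquad\gamma=1/\kappa(v),\qquad r=\lfloor\mathfrak s/d\rfloor\wedge\lfloor v/(32\varepsilon)\rfloor\ge1.$$

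In each group, take one point from each of $r$ blocks. Give these points margin $\gamma$ and mass $32\varepsilon/(\gamma d)$ each. Their total mass is at most $b(v)$. Put the remaining mass at $x_0$, with label $0$.

Independently in each group, with probability $1/2$ all Bayes labels are $0$. Otherwise one uniformly chosen point has Bayes label $1$. The approximation error is zero. Each misclassified point costs $32\varepsilon/d$, so the expected fraction of groups containing a mistake is at most $1/32+\delta<1/4$.

Fix a group and the Bayes labels of the other groups. Let $P_0$ be the transcript law with no positive point in this group, and $P_i$ the law with point $i$ positive. Let $Q_i$ count queries at point $i$. Then

$$\mathrm{TV}(P_0,P_i)\le2\gamma\sqrt{\mathbb E_0Q_i}.$$

For $\gamma\le1/2$ this follows from Pinsker's inequality. For $\gamma>1/2$ it follows from $\mathrm{TV}(P_0,P_i)\le P_0(Q_i\ge1)$.

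The probability of a mistake in the group is at least $\frac12\big(1-\frac1r\sum_i\mathrm{TV}(P_0,P_i)\big)$. Average over groups and over the other Bayes labels. The all-zero case has prior probability $1/2$, so the average of $\mathbb E_0Q_i$ is at most $2Q/(dr)$. Thus $1/2\le2\gamma\sqrt{2Q/(dr)}$, and

$$Q\ge\frac{dr}{32\gamma^2}=\Omega\Big(\kappa(v_0)^2\Big(\mathfrak s\wedge\frac{dv_0}\varepsilon\Big)\Big).\qquad∎$$

## E Proof of Theorem 4

The lower bound follows from Theorem 3, parts 1 and 2. When $\alpha=0$, the second term is at most the first.

For the upper bound, fix the following quantities independently of $\varepsilon$ and $P$:

- $u\in(\alpha,2]$, $\gamma>0$, and $r\in(0,1/4)$ with $rd\log(1/r)\le1$;
- $N$ such that no $d_\infty+1$ sets of size $N$ are block-shattered;
- $K=(c/r)^d$ from (F3), and $\rho\in(0,1)$ with $2^{K+1}N\sqrt\rho\le r$.

We learn separately on heavy and light points. The excess errors and failure probabilities add, and rescaling $\varepsilon,\delta$ by constants accounts for this.

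**Heavy points:** By (F1) for singletons, unlabeled data identify a finite set $F$ containing all points of mass at least $\rho$, and none of mass below $\rho/4$. A number of queries independent of $\varepsilon$ estimates $2P(Y=1\mid x)-1$ within $\gamma$ at every $x\in F$. Where the estimate exceeds $\gamma$ in absolute value, its sign gives the Bayes label.

The rest of $F$ has margin at most $2\gamma$, hence mass at most $b(2\gamma)$. By (F1), empirical risk minimization there contributes excess error at most $\varepsilon$ using $O(b(2\gamma)^2(d+\log\frac1\delta)/\varepsilon^2)$ labels.

**Light points:** Replace each example in $F$ by a dummy point with label $0$, on which all concepts predict $0$. This increases neither the approximation error nor the profile.

Suppose first that $d_\infty=0$. Any two concepts differ on fewer than $2N$ points, and hence on mass at most $2N\rho\le r$. By (F2) and Markov's inequality, passive empirical risk minimization needs only $O(rd\log(1/r)/(\delta\varepsilon)^2)+o(\varepsilon^{-2})$ labels. The coefficient of $\varepsilon^{-2}$ vanishes as $r\to0$.

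Now suppose $d_\infty\ge1$. We run the algorithm of Theorem 1 with modified prices. The dummy point lies in no $A_h$, so it never enters $\Delta_T$. For small $\varepsilon$, (F1) shows that every other point has pool frequency at most $2\rho$.

If $\mu(\Delta_T)<\sqrt\rho$, keep the original price. Otherwise, let $\nu$ be the pool distribution conditioned on $\Delta_T$. Its atoms have mass at most $2\sqrt\rho$. Take an $r$-net of $\mathbb C$ under $\nu$, of size at most $K$. It partitions the support of $\nu$ into at most $2^K$ cells. Cells with fewer than $N$ points have total mass at most $r$.

Let $\bar h$ be the net element nearest to $h$, reset to $0$ on these small cells. Then $\nu(h\ne\bar h)\le2r$. Moreover, $\{\bar h\}$ has VC dimension at most $d_\infty$ on the support, because any shattered points lie in distinct large cells, which are then block-shattered.

For each drawn $l$, apply (F1) to the Step 4 candidates built from the functions $\bar h$. Apply (F2) and McDiarmid's inequality to the differences between their error events and those of the original candidates. These differences form classes of VC dimension $O(d)$, and have probability at most $2r$. With probability $1-\delta_j$, the conditional errors in Step 4 are thus estimated within

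$$O\Big(\sqrt{\frac{d_\infty+\log(1/\delta_j)}n}+\frac{d\log(1/r)}n\Big).$$

So Lemma 9 remains true with prices at most

$$O\Big(\frac{\mu(\Delta_T)^2(d_\infty+\log\frac1{\delta_j})+\rho\,(d+\log\frac1{\delta_j})}{\theta^2}+\frac{d\log(1/r)}\theta\Big).$$

The rest of the proof of Theorem 1 is unchanged, and $\Lambda(u)\le d\kappa(u)/\varepsilon$. Adding the heavy points gives

$$\limsup_{\varepsilon\to0}\varepsilon^2\,\mathrm{QC}=O\Big(\big(b(2\gamma)^2+\rho\big)\big(d+\log\tfrac1\delta\big)+b(u)^2\big(d_\infty+\log\tfrac1\delta\big)\Big).$$

In both cases, let $\gamma,\rho\to0$ and $u\downarrow\alpha$, and use the continuity of $b$. ∎

## F Extensions and Future Directions

**Unlabeled examples and logarithms:** Our pool is larger than that of Hanneke (2025), and our second term has more logarithmic factors. We have not tried to optimize either.

**Individual classes:** Theorem 4 is asymptotic, and the lower bound on $\Lambda$ concerns the worst class with given $d$ and $\mathfrak s$. We do not obtain matching bounds for every class at every $\varepsilon$.

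**Computation:** The learner is improper, and we make no claim about its running time.
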